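# Does it pay to find the shortest covering path? Local power of sign and runs tests of spherical symmetry in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Ghosh test spherical symmetry using the signs and runs along the shortest path that visits either each observation or a randomly rotated copy of it. In practice they replace this path by a greedy one. We ask whether the replacement costs any power, and answer the question when first the dimension and then the sample size $n$ grow to infinity. The alternative then enters only through $\rho=\lim d\,\mathrm{tr}\Sigma^2/(\mathrm{tr}\Sigma)^2$, and the local scale is $\rho-1=c/(\sqrt n\log n)$. Along the greedy path, the sign and runs statistics add up to nearly $n$. Both tests have limiting power $\Phi(c/4-z_\alpha)$, and the difference of the two statistics gives an exact distribution-free test that needs half as many observations. Along the shortest path, the runs test has the same limiting power as before, but the sign test is strictly more powerful. We also give a sign test with the same binomial null distribution that detects $\rho-1$ of the optimal order $1/n$.

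## 1 Introduction

A random vector $\mathbf X$ in $\mathbb R^d$ is spherically symmetric if and only if it has the same law as its *variant* $\mathbf X'=\|\mathbf X\|\mathbf U$, where $\mathbf U$ is uniform on the unit sphere and independent of $\mathbf X$. Banerjee and Ghosh (2024a) built a resampling test on this fact. Banerjee and Ghosh (2024b), henceforth BG, obtained exact distribution-free tests by adapting the covering paths of Biswas et al. (2015). Their sign statistic $T_S$ counts the original observations on the shortest covering path, and their runs statistic $T_R$ counts the runs of originals and variants along it.

Finding that path is a problem of travelling salesman type, so BG use a greedy algorithm. On the evidence of samples of size five, they suggest that this makes little difference in high dimension. They prove consistency for fixed $n$ under strong spikes. For growing $n$, their conditions involve the limits of $\mathbb ET_S/n$ and $\mathbb ET_R/n$, which they do not derive. They report the values $(1,0)$, $(0.577,0.422)$ and $(1,0)$ in three examples, without remarking that each pair adds up to one within rounding.

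More is known about graph-based two-sample tests. Bhattacharya (2019) showed that many of them, including the Hamiltonian path test of Biswas et al. (2014), have zero Pitman efficiency. Bhattacharya (2020), Kanekar (2025) and Chen (2026) derived the local power of nearest neighbor tests, and the preprint arXiv:2612.23958 studies the local power of run counts for change-point detection. In all these works the graph spans every point, so nothing corresponds to $T_S$, which records the points that the optimizer *selects*.

In this article, we compare the shortest and the greedy covering paths.

* In Section 2, we reduce both paths, in the high dimension, low sample size (HDLSS) limit, to a model with independent edge weights and one parameter (Theorem 2.1).
* In Section 3, we show that $T_S+T_R$ is nearly $n$ along the greedy path, and find the limits and the joint local law of the two statistics (Theorem 3.1).
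* In Section 4, we state the main result: exact optimization strictly improves the sign test and leaves the power of the runs test unchanged (Theorem 4.1).
* In Section 5, we give a simpler selection rule that has a better rate than either path (Theorem 5.1).

Section 6 describes what remains open. The proofs are in the appendices.

## 2 The two covering paths in the HDLSS limit

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X$, with independently generated variants $\mathbf X_i'$. The vertices $i$ and $i'$ represent $\mathbf X_i$ and $\mathbf X_i'$, and together they form *pair* $i$. Two vertices from different pairs are joined by an edge of cost $\theta(\mathbf x,\mathbf y)=\exp\{-(\mathbf x^\top\mathbf y/d)^2\}$. A *covering path* visits exactly one vertex of each pair.

Let $\mathcal P$ be the covering path of least cost. The greedy path $\mathcal P_0$ starts from the cheapest edge, and repeatedly adds the cheapest edge that joins one of its two ends to an unvisited pair.

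For either path, put $\sigma_i=1$ if it visits $i$, and $\sigma_i=-1$ otherwise. Write $i\sim j$ if pairs $i$ and $j$ are consecutive on it. The standardized statistics are
$$Z_S=\frac{2T_S-n}{\sqrt n}=\frac1{\sqrt n}\sum_i\sigma_i,\qquad Z_R=\frac{n+1-2T_R}{\sqrt n}=\frac1{\sqrt n}\sum_{\{i,j\}:\,i\sim j}\sigma_i\sigma_j .$$
Under spherical symmetry, the signs along the path are independent fair coins. Hence every function of $(Z_S,Z_R)$ is distribution-free, and $(Z_S,Z_R)\xrightarrow{D}\mathcal N(\mathbf 0,\mathbf I_2)$. The level $\alpha$ tests reject above $z_\alpha+o(1)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

We consider alternatives with covariance matrix $\Sigma$ that satisfy the following conditions as $d\to\infty$.

**(A1)** $\mathbf X=\mathbf H\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)^{1/2}\mathbf V$, where $\mathbf H$ is orthogonal, and $\mathbf V$ has independent coordinates with mean $0$, variance $1$ and uniformly bounded fourth moments.

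**(A2)** $\mathrm{tr}\Sigma=O(d)$, $\max_k\lambda_k^2/\mathrm{tr}\Sigma^2\to0$ and $d\,\mathrm{tr}\Sigma^2/(\mathrm{tr}\Sigma)^2\to\rho\in[1,\infty)$.

These alternatives lie outside the HDLSS consistency theorem that BG prove for $T_S$ and $T_R$. Their Example 3.2, in which half of the variances are $1$ and half are $2$, has $\rho=10/9$.

The model $\mathcal M_n(\rho)$ is defined as follows. Attach independent $\chi^2_1/2$ variables $\xi_e$ to the edges. Put $w_e=\rho\xi_e$ if $e$ joins two originals, and $w_e=\xi_e$ otherwise. The cost of $e$ is $-w_e$, so both paths seek heavy edges.

**Theorem 2.1.** Assume (A1) and (A2), and fix $n$. As $d\to\infty$, the law of $(\mathcal P,\mathcal P_0)$ converges to its law in $\mathcal M_n(\rho)$.

So the HDLSS limit of the power of any test based on these paths is its power in $\mathcal M_n(\rho)$. From now on we work in this model, let $n\to\infty$ with $\rho=\rho_n$, and put
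$$c_n=(\rho-1)\sqrt n\,\log n .$$

## 3 Behavior of the tests along the greedy path

When the greedy path leaves a variant, it is equally likely to move to an original or to a variant. A run of variants therefore has mean length about two, and the number of variants is close to the total number of runs.

**Theorem 3.1.** Let the statistics be computed along $\mathcal P_0$.

(a) There is an absolute constant $C$ such that, for all $n\ge2$ and $\rho\ge1$,
$$|\mathbb E(T_S+T_R)-n|\le Cn^{1/3}\quad\text{and}\quad \mathbb E|T_S+T_R-n|\le C\sqrt n .$$

(b) If $(\rho-1)\log n\to\gamma_0\in[0,\infty]$, then
$$\frac{T_S}{n}\xrightarrow{P}1-\frac{2}{3+e^{\gamma_0}}\quad\text{and}\quad\frac{T_R}{n}\xrightarrow{P}\frac2{3+e^{\gamma_0}} .$$

(c) If $c_n\to c<\infty$, then $(Z_S,Z_R)\xrightarrow{D}\mathcal N\big((c/4,c/4),\mathbf I_2\big)$. If $c_n\to\infty$, both statistics diverge to infinity in probability.

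**Remark 1.** By (c), the two statistics carry equal signal and asymptotically independent noise. The test that rejects for large $T_S-T_R$ is equivalent to the test based on $(Z_S+Z_R)/\sqrt2$. It is exactly distribution-free, and its limiting power is $\Phi(\sqrt2\,c/4-z_\alpha)$. It thus matches either test of BG with asymptotically half the sample size.

## 4 Behavior of the tests along the shortest covering path

The path $\mathcal P$ cannot be built step by step, and changing one weight may rearrange all of it. Moreover, $\mathcal M_n(\rho)$ and $\mathcal M_n(1)$ are asymptotically singular when $c_n\to c>0$, so Le Cam's third lemma does not apply. We can nevertheless compare the two paths.

**Theorem 4.1.** There is an absolute constant $\kappa>1/4$ such that the following statements hold along $\mathcal P$.

(a) Let $c_n\to c<\infty$, $p\ge0$ and $p^2+q^2=1$, and put $Z=pZ_S+qZ_R$. For every real $z$,
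$$\Phi\big(c(\kappa p+\tfrac q4)-z\big)\le\liminf\mathbb P(Z>z)\le\limsup\mathbb P(Z>z)\le\Phi\big(c(p+\tfrac q4)-z\big).$$
In particular, $Z_R\xrightarrow{D}\mathcal N(c/4,1)$.

(b) If $c_n\to\infty$ and $(\rho-1)\log n\to0$, then $Z_S$ and $Z_R$ diverge to infinity in probability.

(c) If $(\rho-1)\log n\to\infty$, then $T_S/n\xrightarrow{P}1$ and $T_R/n\xrightarrow{P}0$.

For $0<c<\infty$, the limiting powers compare as follows.

| Test | Greedy path | Shortest path |
|---|---|---|
| Runs | $\Phi(c/4-z_\alpha)$ | $\Phi(c/4-z_\alpha)$ |
| Sign | $\Phi(c/4-z_\alpha)$ | between $\Phi(\kappa c-z_\alpha)$ and $\Phi(c-z_\alpha)$ |

So, for the sign test, exact optimization divides the required sample size by a factor between $16\kappa^2>1$ and $16$. Taking $p=-q=1/\sqrt2$ shows that along $\mathcal P$ the law of $T_S+T_R-n$ is shifted upwards on the scale $\sqrt n$. The balance in Theorem 3.1(a) is therefore a property of the greedy algorithm.

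**Remark 2.** The proof expresses the drift of $Z_S$ through the number of edges that are pivotal for the choice between $\mathbf X_i$ and $\mathbf X_i'$, in the spirit of Russo (1981). An entropy inequality bounds this number from below by $1/4$. The inequality is sharp only when edges decide the choice singly. A vertex of $\mathcal P$ needs two heavy edges together, and this produces the strict gain.

## 5 A sign test with the optimal rate

Both paths look mainly at the largest inner products, while most of the information lies in the others. This suggests another rule. For each $i$, select the member $\mathbf y$ of pair $i$ that has the larger value of
$$\sum_{j<i}\{(\mathbf y^\top\mathbf X_j)^2+(\mathbf y^\top\mathbf X_j')^2\},$$
breaking ties by a fair coin. Let $T^*$ be the number of originals selected. It can be computed in $O(n^2d)$ operations.

**Theorem 5.1.** Under spherical symmetry, $T^*\sim\mathrm{Bin}(n,1/2)$ in every dimension. In $\mathcal M_n(1+t/n)$, with $t\ge0$ fixed,
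$$\frac{2T^*-n}{\sqrt n}\xrightarrow{D}\mathcal N\Big(\frac{t}{3\sqrt\pi},1\Big).$$
If $\rho-1=o(1/n)$, no level $\alpha$ test of $\mathcal M_n(1)$ against $\mathcal M_n(\rho)$ has limiting power above $\alpha$.

The rate $1/n$ is the classical one for dense covariance alternatives (see Cai and Ma, 2013), and the null law rests on the sign-flip argument used for knockoffs (Barber and Candès, 2015). The theorem shows that the slower rate of Sections 3 and 4 is caused by the path, and is not a price of the binomial null distribution.

## 6 Concluding Remarks

Finding the shortest covering path pays for the sign test, by a bounded factor, and does not pay for the runs test. With the greedy path, $T_S-T_R$ is better against these alternatives than either statistic alone.

Our results have three limitations. First, they take $d\to\infty$ before $n\to\infty$. They extend to sequences in which $d$ grows fast enough with $n$, but not to the setting $n=d+20$ simulated by BG. Second, our constant $\kappa$ exceeds $1/4$ by a very small amount, and we do not determine the true gain of the sign test. Third, Theorem 4.1 does not cover the case where $(\rho-1)\log n$ has a finite positive limit.

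## Appendix A: Proofs

Let $f(x)=e^{-x}/\sqrt{\pi x}$, $F$, $\bar F=1-F$ and $h=f/\bar F$ be the density, distribution function, tail and hazard rate of $\xi_e$. Since $1/h(x)=\int_0^\infty(1+y/x)^{-1/2}e^{-y}dy$, the function $h$ is decreasing, and
$$1\le h(x)\le1+\frac1{2x},\qquad \bar F(x)\bar F(y)\le\bar F(x+y)\le e^{-y}\bar F(x).\tag{A.1}$$
Define $b$ by $\bar F(b)=1/n$, so that $b/\log n\to1$. Put $\varepsilon=\rho-1$ and $\gamma=\varepsilon b$. Ties have probability zero in $\mathcal M_n(\rho)$ and are ignored.

### A.1 Proof of the result stated in Section 2

**Proof of Theorem 2.1.** We may take $\mathbf H=\mathbf I$ and $\mathbf X_i'=\|\mathbf X_i\|\mathbf G_i/\|\mathbf G_i\|$, with independent standard normal vectors $\mathbf G_i$. Chebyshev's inequality gives $\|\mathbf X_i\|^2/\mathrm{tr}\Sigma\to1$ and $\|\mathbf G_i\|^2/d\to1$ in probability. Multiply all inner products by $\sqrt d/\mathrm{tr}\Sigma$. Up to factors $1+o_P(1)$, the three types become
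$$\frac{\sqrt d}{\mathrm{tr}\Sigma}\sum_k\lambda_kV_{ik}V_{jk},\qquad\sum_k\Big(\frac{\lambda_k}{\mathrm{tr}\Sigma}\Big)^{1/2}V_{ik}G_{jk},\qquad\frac1{\sqrt d}\sum_kG_{ik}G_{jk}.$$
These sums are uncorrelated across edges, and their variances tend to $\rho$, $1$ and $1$. The largest coefficient tends to zero by (A2), so Lyapunov's theorem gives joint asymptotic normality.

Thus the halved squares $w_e^{(d)}$ of the rescaled inner products converge jointly to $(w_e)$. The cost of $e$ is $\theta_e=\exp(-a_dw_e^{(d)})$, with $a_d=2(\mathrm{tr}\Sigma)^2/d^3\to0$. So the array $((\theta_e-1)/a_d)$ converges in law to $(-w_e)$. This affine change of the costs affects neither path, and both paths are almost surely locally constant at the limiting array. The continuous mapping theorem completes the proof. The same argument applies to $T^*$. ∎

### A.2 Proof of the result stated in Section 3

**Proof of Theorem 3.1.** Condition on the first edge $\{y_1,y_2\}$ and its weight $w_*$. The other weights remain independent, each conditioned to be below $w_*$. Let $y_3,\dots,y_n$ be the later vertices in order of attachment, and let $x_k$ be the sign of $y_k$.

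The *row* of $y_k$ consists of the weights from $y_k$ to the pairs that are still unvisited. For $k\ge2$ there are $m_k=n-k$ such pairs. Let $\mathcal F_k$ be generated by the first edge, $w_*$ and the rows of $y_1,\dots,y_{k-1}$. It determines $y_k$ and reveals no entry of its row. Let $W_k$ be the maximum of that row, and $\eta_k$ the sign of the vertex that attains it.

Call $k\in\{2,\dots,n-1\}$ a *switch* if $y_{k+1}$ is not attached to $y_k$, and let $J$ be the number of switches. Then
$$\sqrt nZ_S=\sum_k\eta_k+O(J+1),\qquad\sqrt nZ_R=\sum_kx_k\eta_k+O(J+1).\tag{A.2}$$

We first bound $J$. Let $O_k$ be the best available weight at the end other than $y_k$. Whichever end is extended, $O_{k+1}\le\min(O_k,W_k)$. So a switch at $k$ requires $W_k<W_j$ for all $2\le j<k$.

Let $G_x$ be the conditional distribution function of the larger of the two weights from a vertex of sign $x$ to a pair. Then $E_k=-m_k\log G_{x_k}(W_k)$ is standard exponential and independent of $\mathcal F_k$. Divide the indices into the blocks $\{k:(3/2)^l\le m_k<(3/2)^{l+1}\}$. Within a block, the $E_k$ with a given value of $x_k$ are selected predictably, so they form the initial part of an i.i.d. sequence. A switch at its $r$-th term requires that term to exceed $2/3$ of the maximum $E^*$ of the earlier terms. This has probability
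$$\mathbb Ee^{-2E^*/3}\le(\mathbb Ee^{-E^*})^{2/3}=r^{-2/3}.$$
Summing over $r$, the two signs and the blocks gives $\mathbb EJ=O(n^{1/3})$, uniformly in $\rho$.

(a) If $x_k=-1$, then $\eta_k$ is conditionally a fair coin. Hence $\sum_k(1-x_k)\eta_k$ is a martingale with increments bounded by $2$. Since $\sqrt n(Z_S-Z_R)=2(T_S+T_R-n)-1$, part (a) follows from (A.2).

(b) Let $M_m$ be the maximum of $m$ independent copies of $\xi_e$, and put $\mu_m(\rho)=2\,\mathbb EF(\rho M_m)^m-1$. With probability tending to one, $w_*/\rho\ge1.9\log n$. In that case the conditioning on $w_*$ changes the law of a row by at most $2n^{-0.9}$ in total variation, and
$$\mathbb E(\eta_k\mid\mathcal F_k)=\mathrm I\{x_k=1\}\,\mu_{m_k}(\rho)+O(n^{-0.9}).\tag{A.3}$$

Fix $\delta>0$ and let $\delta n\le m\le n$. Then $M_m/b\to1$ in $L^1$, and $m\bar F(M_m)$ converges in law to a standard exponential variable $E$. For $\gamma_0<\infty$, (A.1) gives $\bar F(\rho M_m)/\bar F(M_m)\to e^{-\gamma_0}$ in probability. So
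$$\mu_m(\rho)\to\mu:=\frac2{1+e^{-\gamma_0}}-1.$$
Monotonicity in $\rho$ extends this to $\gamma_0=\infty$. By (A.2) and (A.3), $2T_S/n-1=\mu T_S/n+o_P(1)$. Solving this equation and using (a) proves (b).

(c) By (b) and a subsequence argument, we may assume that $\gamma\to0$. For $1\le r\le\rho$,
$$\mu_m'(r)=2\,\mathbb E\big[M_mh(rM_m)\cdot m\bar F(rM_m)F(rM_m)^{m-1}\big].$$
The first factor is at most $M_m+1/2$, and the second is a binomial probability. So $0\le\mu_m(\rho)\le C\gamma$ for all $m\le n$. For $m\ge\delta n$, we have $\mu'_m(r)/b\to2\,\mathbb E(Ee^{-E})=1/2$ uniformly, and hence $\mu_m(\rho)=\gamma(1/2+o(1))$.

By (b), asymptotically half of the $x_k$ equal $1$. After division by $\sqrt n$, both sums in (A.2) therefore have predictable part $c_n(1/4+o_P(1))+o_P(1)$. Their martingale parts have conditional variances tending to $1$, and conditional covariance $n^{-1}\sum_kx_k+o_P(1)=o_P(1)$. The martingale central limit theorem gives (c). ∎

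### A.3 Proof of the result stated in Section 4

Except in part (c) and Lemma B.1, we assume that $\gamma\to0$. Fix $L\ge10$ and put $a=b-L$. We let $n\to\infty$ first and $L\to\infty$ afterwards. The constants in terms written $O(1/L)$ do not depend on $L$. All other order terms may depend on $L$.

Let $v(x)=v_0(x-a)$, where $v_0$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$s(x)=-\frac{(vf)'(x)}{f(x)}=v(x)\Big(1+\frac1{2x}\Big)-v'(x).$$
Then $s$ and $s'$ are bounded uniformly in $L$, and they vanish below $a$. Above $a+1$ we have $s=1+o(1)$. Also,
$$\int_0^\infty sf=0,\qquad\int_t^\infty sf=v(t)f(t).\tag{A.4}$$

Let $Y_i^+$ be the vertex of pair $i$ that lies on $\mathcal P$, and $Y_i^-$ the other one. Put
$$D(u)=\sum_{e\ni u}s(w_e),\qquad\chi=\frac1{2n}\sum_iD(Y_i^+).$$
Call an edge *heavy* if $w_e>a$. This has probability $O(1/n)$. So the number $\deg u$ of heavy edges at $u$ has bounded moments of every order, and so does $D(u)$.

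**Proof of Theorem 4.1.** Let $\varphi$ be bounded, with two bounded derivatives. We first prove that
$$\mathbb E[Z\varphi(Z)-\varphi'(Z)]=\sqrt n\,\gamma\Big\{\mathbb E\big[(p\chi+\tfrac q4)\varphi(Z)\big]+O(1/L)+o(1)\Big\}+o(1).\tag{A.5}$$

Put $\nu_i=\sum_{j\sim i}\sigma_j$, so that $\sqrt nZ=\sum_i\sigma_i(p+q\nu_i/2)$. The variable $Z^{(i)}=Z-\sigma_i(p+q\nu_i)/\sqrt n$ does not involve $\sigma_i$. With $A_i=\sigma_i(p+q\nu_i/2)\varphi(Z^{(i)})$, Taylor's formula gives
$$\mathbb E[Z\varphi(Z)]=\frac1{\sqrt n}\sum_i\mathbb EA_i+\mathbb E[\Theta_1\varphi'(Z)]+o(1),\qquad\Theta_1=\frac1n\sum_i\Big(p+\frac{q\nu_i}2\Big)(p+q\nu_i).$$
By Lemma B.3 and the exchangeability of the pairs, the first term on the right equals
$$\sqrt n\,\gamma\big\{\mathbb E[\Theta_2\varphi(Z)]+O(1/L)+o(1)\big\},\qquad\Theta_2=\frac1n\sum_i\sum_{j\ne i}\sigma_i\Big(p+\frac{q\nu_i}2\Big)s(w_{ij}).$$
Here $w_{ij}$ is the weight between the originals $i$ and $j$.

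For $\eta,\zeta=\pm1$, let $s_{ij}^{\eta\zeta}$ be the value of $s(w_e)$ on the edge joining $Y_i^\eta$ and $Y_j^\zeta$. Then
$$s(w_{ij})=\frac14\sum_{\eta,\zeta}(1+\eta\sigma_i)(1+\zeta\sigma_j)s_{ij}^{\eta\zeta}.$$
Exchanging the vertices $k$ and $k'$ in the weight array reverses $\sigma_k$. It preserves the other signs, the relation $\sim$ and every $s_{ij}^{\eta\zeta}$.

Expand $n\Theta_1$ or $n\Theta_2$ as a multilinear polynomial in the signs. Share each nonconstant monomial equally among the indices that occur in it, and let $B_k$ be the total share of $k$. Then $B_k$ changes sign under the exchange of $k$ and $k'$. Also, $|B_k|$ is at most a constant times one plus the number of heavy edges at pair $k$ and at its neighbors on $\mathcal P$. So $\mathbb E\sum_kB_k^2=O(n)$, and $\mathbb EB_k^2=O(1)$ by exchangeability. Lemma B.4 now allows us to replace $\Theta_1$ and $\Theta_2$ by their constant terms.

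The constant term of $\Theta_1$ is $p^2+q^2+O(1/n)$. That of $\Theta_2$ is
$$p\chi-\frac p{4n}\sum_uD(u)+\frac q{4n}\sum_{\{i,j\}:\,i\sim j}\ \sum_{\eta,\zeta}\eta\zeta\,s_{ij}^{\eta\zeta}.$$
The middle term tends to zero in $L^2$, because the $s(w_e)$ are independent, with means $O(\gamma/n)$ by (A.4) and (B.1), and variances $O(1/n)$.

In the last term, the inner sum is $1+o(1)$, unless the path edge weighs less than $a+1$ or the two pairs are joined by at least two heavy edges. By Lemma B.1, the expected number of exceptions is $n\,O(1/L)+O(1)$. This proves (A.5).

(a) Let $g$ be bounded, nondecreasing and smooth, with a bounded derivative. For $N\sim\mathcal N(\mu,1)$, put
$$\varphi(x)=e^{(x-\mu)^2/2}\int_x^\infty\{g(y)-\mathbb Eg(N)\}e^{-(y-\mu)^2/2}dy .$$
This function solves $(x-\mu)\varphi-\varphi'=g-\mathbb Eg(N)$. It is bounded and has two bounded derivatives (Chen et al., 2011, Lemma 2.4). It is nonnegative because $g$ is nondecreasing.

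Take $\mu=c(\kappa p+q/4)$. Then (A.5) gives
$$\mathbb Eg(Z)-\mathbb Eg(N)=cp\,\mathbb E[(\chi-\kappa)\varphi(Z)]+O(1/L)+o(1).$$
By Lemma B.7, the right side is at least $-O(1/L)-o(1)$. The left side does not depend on $L$, so $\liminf\mathbb Eg(Z)\ge\mathbb Eg(N)$. With $\mu=c(p+q/4)$, the same argument gives $\limsup\mathbb Eg(Z)\le\mathbb Eg(N)$. Approximating $\mathrm I\{x>z\}$ by such functions $g$ proves (a).

(b) Let $(p,q)$ be $(1,0)$ or $(0,1)$. Take $\varphi$ smooth and nonincreasing, equal to $1$ below $z$ and to $0$ above $z+1$. The left side of (A.5) is then bounded above. Dividing by $\sqrt n\gamma\to\infty$ and using Lemma B.7 gives $\mathbb E\varphi(Z)\le O(1/L)+o(1)$. Hence $\mathbb P(Z\le z)\to0$.

(c) Let $N_0$ be the number of edges of $\mathcal P$ that touch a variant. Each of them satisfies $|w_e-\rho b|\ge\gamma-(\xi_e-b)_+$. Lemma B.1 therefore gives $\gamma\,\mathbb EN_0\le8\rho n$, that is, $\mathbb EN_0/n\le8(1/\gamma+1/b)\to0$. Both $n-T_S$ and $T_R$ are at most $N_0+1$. ∎

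### A.4 Proof of the result stated in Section 5

**Proof of Theorem 5.1.** Let $\sigma_i$ now denote the signs given by the new rule. Under spherical symmetry, exchanging $\mathbf X_i$ and $\mathbf X_i'$, and reversing the $i$-th tie-breaking coin, preserves the joint law. It reverses $\sigma_i$ and no other sign. So the signs are independent fair coins.

In $\mathcal M_n(r)$, the signs depend on disjoint sets of edges and are independent. Differentiating the density gives
$$\frac{d}{dr}\mathbb E\sigma_i=\frac1r\,\mathbb E\Big[\sigma_i\sum_{j<i}(\xi_{ij}-\tfrac12)\Big].$$
The sum has variance $(i-1)/2$, and $\sigma_i$ is the sign of a signed sum of $4(i-1)$ weights. As $i\to\infty$, uniformly in $n\ge i$ and $1\le r\le1+t/n$, these two sums are jointly asymptotically normal after scaling, with means $0$ and correlation $1/2$. By uniform integrability, the derivative is
$$(1+o(1))\sqrt{i/2}\cdot\tfrac12\sqrt{2/\pi}=(1+o(1))\frac{\sqrt i}{2\sqrt\pi}.$$
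It is always bounded by $\sqrt i$ in absolute value. Hence $n^{-1/2}\sum_i\mathbb E\sigma_i\to t/(3\sqrt\pi)$, and Lyapunov's theorem gives the limit law.

Finally, the Kullback–Leibler divergence of $\mathcal M_n(\rho)$ from $\mathcal M_n(1)$ is $\binom n2(\varepsilon-\log\rho)/2\le n^2\varepsilon^2/8$. Pinsker's inequality gives the last claim. ∎

## Appendix B: Auxiliary results on the shortest covering path

### B.1 Removing the advantage of one observation

**Lemma B.1.** For all $\rho\ge1$, we have $\mathbb E\sum_e(\xi_e-b)_+\le2n$ and $\mathbb E\sum_{e\in\mathcal P}|w_e-\rho b|\le6\rho n$.

**Proof.** There are fewer than $2n^2$ edges, and $\mathbb E(\xi_e-b)_+\le1/n$ by (A.1). This is the first bound.

For $m\le n$ and $y\ge0$, (A.1) also gives $\mathbb P(M_m<b-y)\le\exp(-me^y/n)$. So $\mathbb EM_m\ge b-\log(n/m)-1$. Consider the path that starts at vertex $1$ and always moves to the best unvisited original. Its expected weight is $\rho\sum_{m<n}\mathbb EM_m\ge\rho\{(n-1)b-2n\}$, and $\mathcal P$ weighs at least as much. Now use $|x|=2x_+-x$ and $(w_e-\rho b)_+\le\rho(\xi_e-b)_+$. ∎

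For $1\le r\le\rho$, let $w^r$ be the array $w$ with $w_{1j}$ replaced by $r\xi_{1j}$ for every original $j\ne1$. Then $w^\rho=w$, and the law of $w^1$ is invariant under the exchange of $1$ and $1'$.

**Lemma B.2.** The following bounds hold uniformly in $r\in[1,\rho]$.

(a) $\mathbb P\{\mathcal P(w^r)\ne\mathcal P(w)\}=O(\gamma)$ and $\mathbb E\sum_e|s(w_e^r)-s(w_e)|=O(\gamma)$.

(b) Let $\mathcal B_r$ be the event that pair $1$ is an end of $\mathcal P(w^r)$, or lies on an edge of $\mathcal P(w^r)$ with $w_e^r\le a+2$. Then $\mathbb P(\mathcal B_r)=O(1/L)+o(1)$.

**Proof.** (a) For a fixed covering path $\pi$, let $O_\pi$ be the event that $\pi$ is optimal for $w$. Let $O'_\pi\subset O_\pi$ be the event that it is optimal after the weights of its edges at vertex $1$, at most two in number, are divided by $\rho$. On $O_\pi'$, the path $\pi$ is optimal for every $w^r$.

The density of $\xi_e/\rho$ is $\rho^{1/2}e^{-\varepsilon x}f(x)\ge e^{-\varepsilon x}f(x)$. Therefore
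$$\mathbb P(O_\pi')\ge\mathbb E\big[\mathrm I_{O_\pi}(1-2\varepsilon\max_e\xi_e)\big].$$
Sum over $\pi$ and use $\mathbb E\max_e\xi_e=O(b)$ to obtain the first bound. The second follows from $|s(w^r_{1j})-s(w_{1j})|\le C\varepsilon w_{1j}\mathrm I\{w_{1j}>a\}$.

(b) By Lemma B.1 and exchangeability, the expected number of edges of $\mathcal P(w)$ at pair $1$ with $w_e\le a+3$ is at most $12\rho/(L-3)$. Pair $1$ is an end of $\mathcal P(w)$ with probability $2/n$. Since $\rho(a+2)\le a+3$ for large $n$, the claim follows from (a). ∎

**Lemma B.3.** Let $A$ be a uniformly bounded function of the covering path that changes sign when the vertex from pair $1$ is replaced by its partner. Then
$$\mathbb EA(\mathcal P)=\gamma\Big\{\mathbb E\Big[A(\mathcal P)\sum_{j\neq1}s(w_{1j})\Big]+O(1/L)+o(1)\Big\}.$$

**Proof.** Put $g(r)=\mathbb EA(\mathcal P(w^r))$. By symmetry, $g(1)=0$.

Fix all entries of $w^r$ except $w^r_{1j}$. There is a threshold $\tau_j\ge0$ above which the optimum is the best path containing $\{1,j\}$, and below which it is the best path avoiding this edge. Neither of these paths depends on $w^r_{1j}$. Let $\Delta_j$ be the value of $A$ on the first path minus its value on the second. Differentiating in the scale of one edge at a time gives
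$$g'(r)=\sum_j\mathbb E\big[\Delta_j\,\tau_jr^{-2}f(\tau_j/r)\big],$$
where a term with $\tau_j=0$ vanishes.

For large $n$, the density $f_r$ of $r\xi_e$ is at least $f$ on $[a,\infty)$. So (A.1) gives
$$\int_a^\infty|f_r-f|=\bar F(a/r)-\bar F(a)=O(\gamma/n).\tag{B.1}$$
Together with (A.4), this yields
$$\mathbb E\Big[A(\mathcal P(w^r))\sum_js(w^r_{1j})\Big]=\sum_j\mathbb E[\Delta_jv(\tau_j)f(\tau_j)]+o(1).\tag{B.2}$$

We compare the two sums through $R(\tau)=|\tau r^{-2}f(\tau/r)-bv(\tau)f(\tau)|$. For $\tau\ge a+1$ we have $f(\tau)=O(e^{a-\tau}/n)$, and hence, uniformly in $\tau$ and $r$,
$$R(\tau)=bf(\tau)\big|(\tau/b)r^{-3/2}e^{\tau(1-1/r)}-1\big|=o(b/n).$$
For $0<\tau<a+1$, (A.1) gives
$$R(\tau)\le3b\bar F(\tau/r)\le Cb\,\mathbb P(\tau<r\xi_e\le\tau+1),$$
with an absolute constant $C$. If $\tau_j<a+1$ and $\tau_j<w_{1j}^r\le\tau_j+1$, then $\{1,j\}$ is an edge of $\mathcal P(w^r)$ of weight at most $a+2$. There are at most two such edges, so
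$$\sum_j\mathbb ER(\tau_j)\le2Cb\,\mathbb P(\mathcal B_r)+o(b).$$

By Lemma B.2(b), $g'(r)/b$ thus differs from (B.2) by $O(1/L)+o(1)$. By Lemma B.2(a) and the Cauchy–Schwarz inequality, replacing $w^r$ by $w$ on the left of (B.2) costs $o(1)$. Integrating over $r\in[1,\rho]$ proves the lemma. ∎

**Lemma B.4.** Let $B=\beta_0+\sum_e\beta_es(w_e)$, where the coefficients are uniformly bounded functions of $\mathcal P$. Suppose that $\mathbb EB^2=O(1)$, and that $B$ changes sign when $1$ and $1'$ are exchanged in the weight array. Then $\mathbb E[B\varphi(Z)]\to0$ for every bounded Lipschitz function $\varphi$.

**Proof.** Replacing $Z$ by $Z^{(1)}$ costs $O(n^{-1/2})$, and truncating $B$ at $\pm t$ costs $O(1/t)$. By Lemma B.2(a), the resulting bounded variable changes by $o_P(1)$ when $w$ is replaced by $w^1$. Under $w^1$ its mean is zero by symmetry. Let $n\to\infty$ and then $t\to\infty$. ∎

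### B.2 One pair has little influence on $\chi$

Let $\mathcal G$ be generated by the weights of the edges that do not touch pair $1$. The next proof bounds a Gibbs variance by integration by parts, an idea from spin glass theory (Aizenman and Contucci, 1998).

**Lemma B.5.** There is a $\mathcal G$-measurable variable $\tilde\chi$ with $\mathbb E|\chi-\tilde\chi|\to0$.

**Proof.** For $e=\{u_1,u_2\}$, put $g_e=\{D(u_1)+D(u_2)\}/(4b)$. For a covering path $\pi$, put $Q(\pi)=\sum_{e\in\pi}g_ew_e$. By Lemma B.1 and (A.1),
$$\mathbb E\sum_{e\in\mathcal P}\Big(\frac{w_e}b-1\Big)^2\le\frac1b\,\mathbb E\sum_{e\in\mathcal P}|w_e-b|+\frac1{b^2}\,\mathbb E\sum_e(w_e-b)_+^2=O(n/b).$$
Also, $\sum_{e\in\mathcal P}bg_e$ differs from $n\chi$ only by the terms at the two ends, which are $O(\sqrt n)$ in mean. So the Cauchy–Schwarz inequality gives $\mathbb E|Q(\mathcal P)/n-\chi|\to0$.

Write $\partial_e=\partial/\partial w_e$ and $\bar w=1+\max_ew_e/b$. The variable $\bar w$ has bounded moments of every order. Direct differentiation shows that, for every $\pi$,
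$$|Q(\pi)|+\sum_e(1+|g_e|w_e)|\partial_eQ(\pi)|\le C\bar w^2\sum_u(1+\deg u)^2,\tag{B.3}$$
and the right side is $O(n)$ in $L^2$.

Let $\langle\cdot\rangle$ and $\langle\cdot\,;\cdot\rangle$ denote the mean and the covariance under the law on covering paths proportional to $\exp(\beta\sum_{e\in\pi}w_e)$. All bounds below are uniform in $\beta>0$. With $1_e=\mathrm I\{e\in\pi\}$,
$$\partial_e\langle Q\rangle=\beta\langle Q;1_e\rangle+\langle\partial_eQ\rangle.\tag{B.4}$$
Multiply (B.4) by $g_ew_e$, sum over $e$, and use the identity $\mathbb E[w_e\partial_eG]=\mathbb E[(\xi_e-\frac12)G]$. In view of (B.3),
$$\mathbb E\beta\langle Q;Q\rangle=\frac{\mathbb E[\langle Q\rangle\Gamma]}{4b}+O(n),\qquad\Gamma=\sum_u\sum_{e\ni u}\big\{D(u)(\xi_e-\tfrac12)-w_es'(w_e)\big\}.$$
The same identity gives $\mathbb E\Gamma=0$.

The terms of $\Gamma$ that involve a given $w_e$ come from the two ends $u$ of $e$. At each end, they are
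$$(\xi_e-\tfrac12)\sum_{e'\ni u,\,e'\ne e}s(w_{e'})+s(w_e)\sum_{e'\ni u,\,e'\ne e}(\xi_{e'}-\tfrac12)+\big\{s(w_e)(\xi_e-\tfrac12)-w_es'(w_e)\big\}.$$
These three parts have second moments $O(1)$, $O(1)$ and $O(b^2/n)$. The Efron–Stein inequality gives $\mathbb E\Gamma^2=O(n^2)$. Hence
$$\mathbb E\beta\langle Q;Q\rangle=O(n^2/b).\tag{B.5}$$

Let $k_e\le2$ be the reciprocal of the hazard rate of $w_e$, evaluated at $w_e$. Integration by parts gives $\mathbb E[k_e\partial_e\langle1_e\rangle]\le\mathbb E\langle1_e\rangle$. For two independent Gibbs samples $\pi$ and $\pi'$, put $\Xi=\sum_ek_e|1_e(\pi)-1_e(\pi')|\le4n$. Then $\beta\langle\Xi\rangle=2\sum_ek_e\partial_e\langle1_e\rangle$. So $\mathbb E\beta\langle\Xi\rangle\le2n$ and $\mathbb E\beta\langle\Xi^2\rangle\le8n^2$. By (B.5) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_ek_e\beta|\langle Q;1_e\rangle|\le\tfrac12\,\mathbb E\beta\big\langle|Q(\pi)-Q(\pi')|\,\Xi\big\rangle=O(n^2/\sqrt b).$$

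Put $G=\langle Q\rangle/n$. By (B.3) and (B.4), $\sum_e\mathbb E[k_e|\partial_eG|]=O(n/\sqrt b)$. By exchangeability, the edges at pair $1$ carry the fraction $2/n$ of this sum. If $F_e$ is the distribution function of $w_e$, the mean absolute change of $G$ on resampling $w_e$ is at most
$$2\,\mathbb E\int F_e(1-F_e)|\partial_eG|\,dw_e\le2\,\mathbb E[k_e|\partial_eG|].$$
Resampling the edges at pair $1$ one after another gives $\mathbb E|G-\mathbb E(G\mid\mathcal G)|=O(b^{-1/2})$. Now let $\beta\to\infty$ with $n$ fixed, and take $\tilde\chi=\mathbb E\{Q(\mathcal P)/n\mid\mathcal G\}$. ∎

### B.3 The strict gain

For the array $w^1$, define $\psi=\frac12\mathbb E\{D(Y_1^+)\mid\mathcal G\}$ and $\delta=\mathbb P(\mathcal B_1\mid\mathcal G)$.

For $G\ge0$, let $\mathrm{Ent}(G)=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$. We use the subadditivity of entropy (Boucheron et al., 2013, Theorem 4.10): for a function of independent variables, $\mathrm{Ent}(G)\le\sum_i\mathbb E\,\mathrm{Ent}_i(G)$, where $\mathrm{Ent}_i$ is taken in the $i$-th variable alone. The indicator of an event of probability $u$ has entropy $u\log(1/u)$.

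**Lemma B.6.** There is an absolute constant $\kappa\in(1/4,1)$ such that the following holds for all large $n$. We have $0\le\psi\le1+1/(2a)$, and $\psi\ge\kappa-4\delta$ whenever $\delta\le0.01$.

**Proof.** Condition on $\mathcal G$ throughout. Let $x=(x_e)$ be the weights at vertex $1$, which are i.i.d. with law $F$. Let $M=M(x)$ be the largest weight of a covering path through $1$, and define $M'$ likewise for $1'$. Then $M$ and $M'$ are independent, with the same continuous law, and $\psi=\mathbb E[D(1)\mathrm I\{M>M'\}]$.

*Step 1: pivotal edges.* Call $e\ni1$ *pivotal* if $M>M'$ holds, but fails when $x_e$ is set to $0$. Let $\Pi$ be the expected number of pivotal edges. Pivotal edges lie on $\mathcal P(w^1)$, so $\Pi\le2\,\mathbb P(M>M')=1$.

Given the other weights, $\{M>M'\}=\{x_e>t_e\}$ for some $t_e\ge0$. Therefore, by (A.4),
$$\Pi=\sum_e\mathbb E[\bar F(t_e)\mathrm I\{t_e>0\}],\qquad\psi=\sum_e\mathbb E[v(t_e)f(t_e)].$$
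By (A.1), $0\le\psi\le(1+1/(2a))\Pi$.

For $t\ge a+1$ we have $v(t)f(t)\ge\bar F(t)$. For every $t$ we have $\bar F(t)\le2\,\mathbb P(t<x_e\le t+1)$. So the terms with $0<t_e<a+1$ contribute to $\Pi$ at most twice the expected number of pivotal edges of weight at most $a+2$. This gives $\psi\ge\Pi-4\delta$. It remains to show that $\Pi\ge\kappa$ when $\delta\le0.01$.

*Step 2: an entropy inequality with a remainder.* Put $K=100$. Write $x$ as the coordinatewise maximum of $K$ independent *layers* $x^1,\dots,x^K$, whose entries are i.i.d. with distribution function $F^{1/K}$. Let $M_{(l)}$ be the value of $M$ after layer $l$ is replaced by its own independent copy. We claim that
$$\Pi\ge\tfrac14+\mathbb P\{\max(M_{(1)},M_{(2)})\le M'<M\}.\tag{B.6}$$

Fix $M'$, and let $\mathcal A=\{M\le M'\}$ have conditional probability $U$. All entropies below are those of $\mathrm I_{\mathcal A}$. Since $u\log(1/u)\le(1-u)\mathrm I\{u>0\}$, the expected entropy in the single entry $x_e^l$ is at most the probability that $\mathcal A$ fails, but holds after this entry is set to $0$. In that case $e$ is pivotal and $l$ is its top layer. By subadditivity within each layer, $\sum_l\mathbb E\,\mathrm{Ent}_l$ is therefore at most the expected number of pivotal edges given $M'$.

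Treating layers $1$ and $2$ as a single variable, we also have
$$U\log(1/U)\le\mathbb E\,\mathrm{Ent}_{12}+\sum_{l\ge3}\mathbb E\,\mathrm{Ent}_l.$$

Now fix the layers $l\ge3$ as well. Put $u_0=\mathbb P(\mathcal A)$, $u_1=\mathbb P(\mathcal A\mid x^1)$ and $u_2=\mathbb P(\mathcal A\mid x^2)$. Then $\mathbb E[u_1u_2]=u_0^2$. If $u_0>0$, the inequality $\log y\ge1-1/y$ gives
$$\mathbb E\,\mathrm{Ent}_1+\mathbb E\,\mathrm{Ent}_2-\mathrm{Ent}_{12}=\mathbb E\Big[\mathrm I_{\mathcal A}\log\frac{u_0}{u_1u_2}\Big]\ge\frac{\mathbb E[u_1u_2\mathrm I_{\mathcal A^c}]}{u_0}\ge\mathbb E[u_1u_2\mathrm I_{\mathcal A^c}].$$
If $u_0=0$, both ends of this chain vanish. The last expectation is the conditional probability of the event in (B.6). Finally, $U$ is uniform on $(0,1)$, so $\mathbb E[U\log(1/U)]=1/4$. Averaging proves (B.6).

*Step 3: the remainder is bounded away from zero.* For $e\ni1$, let $\tau_e\ge0$ be the threshold above which $e$ lies on the best path through $1$. Setting $x_e=0$ lowers $M$ by $(x_e-\tau_e)_+$, and $\sum_e\mathbb E\bar F(\tau_e)\le2$. By the Efron–Stein inequality and (A.1),
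$$\mathrm{Var}\,M\le\sum_e\mathbb E(x_e-\tau_e)_+^2\le4.$$

Define $y_0\in(0,1)$ by $F(y_0)=0.01$. Put $\eta_0=0.04/(20/y_0+1)$ and $g(y)=\mathbb P(y-y_0<M'<y)$. Call a layer *essential* for a set of layers if deleting it lowers $M$. In any set of layers, some subset of size at most two attains $M$, so at most two layers are essential. Consider the following events, none of which involves $M'$.

1. The best path through $1$ has two edges at $1$, both of weight above $a+2$. This has probability at least $1/2-\delta\ge0.49$.

2. Each edge $e$ of that path at $1$ satisfies $x_e-\tau_e>y_0$. By (A.1), this fails with probability at most $2F(y_0)=0.02$.

3. No edge exceeds $a$ in two layers, and the edges of that path at $1$ have different top layers. Given $x$, the top layers of the edges are independent and uniform. So this fails with probability at most $0.01+o(1)$.

4. $g(M)>\eta_0$. By Chebyshev's inequality, $|M-\mathbb EM|>10$ has probability at most $0.04$. In any interval of length $y_0$, the points $y$ with $g(y)\le\eta_0$ have mass at most $\eta_0$ under the law of $M$. So this fails with probability at most $0.08$.

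5. For every essential layer $l$, the value $M_{(l)}$ equals the value of $M$ with layer $l$ deleted. This fails with probability at most $8/(K+1)<0.08$.

We prove the bound in 5 by double counting, as in the sampling lemma of Gärtner and Welzl (2001). Take a set $S$ of $K+1$ i.i.d. layers. Call $\{k,l\}$ *linked* if $l$ is essential for $S\setminus\{k\}$ and $k$ is essential for $S\setminus\{l\}$. Fix a subset of at most two layers that attains $M$ for $S$. Every linked pair meets this subset, and each member of the subset has at most two linked partners. So there are at most four linked pairs. Failure of 5 at $l$ means that layer $l$ is linked to its replacement. By exchangeability, the total failure probability is at most $4K/\binom{K+1}2=8/(K+1)$.

For large $n$, all five events hold with probability at least $1/4$. When they do, let $k\ne l$ be the top layers of the two edges in 1. Deleting either layer lowers the corresponding weight to at most $a$, and hence lowers $M$ by more than $y_0$. By 5, $\max(M_{(k)},M_{(l)})<M-y_0$. By 4, $M'$ then falls in $(M-y_0,M)$ with conditional probability above $\eta_0$.

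There are fewer than $K^2/2$ pairs of layers, and the layers are exchangeable. So the probability in (B.6) is at least $\eta_0/(2K^2)$. We may take $\kappa=1/4+\eta_0/(2K^2)$. ∎

**Lemma B.7.** $\mathbb E(\kappa-\chi)_++\mathbb E(\chi-1)_+=O(1/L)+o(1)$.

**Proof.** Let $H$ be a Lipschitz function with values in $[0,1]$. Using exchangeability, Lemma B.5 and Lemma B.2(a) in turn, we get
$$\mathbb E[H(\chi)\chi]=\tfrac12\mathbb E[H(\chi)D(Y_1^+)]=\tfrac12\mathbb E[H(\tilde\chi)D(Y_1^+)]+o(1)=\mathbb E[H(\tilde\chi)\psi]+o(1).$$
By Lemma B.6, Markov's inequality and Lemma B.2(b),
$$\mathbb E(\kappa-\psi)_+\le104\,\mathbb E\delta=O(1/L)+o(1).$$
Taking $H(x)=\min\{1,L(\kappa-x)_+\}$ gives
$$\mathbb E(\kappa-\chi)_+\le\frac1L+\mathbb E[H(\chi)(\kappa-\chi)]\le\frac1L+\mathbb E(\kappa-\psi)_++o(1).$$
The bound on $\mathbb E(\chi-1)_+$ follows in the same way from $H(x)=\min\{1,L(x-1)_+\}$ and $\psi\le1+1/(2a)$. ∎
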